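# The Price of Translation Invariance in Attention Modulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier Rotations, the method behind ClockRoPE, multiply an attention logit $q^\top k$ by a positive-definite prior $f(s-t)$ in expectation. We ask how wide a head must be to achieve this modulation within $\varepsilon$, at all times and for all queries and keys in the unit ball of $\mathbb R^d$. Arbitrary nonlinear maps of queries and keys are allowed.

For every periodic prior and all sufficiently large $d$, the optimal width is $\Theta(d\Lambda)$, where $\Lambda\le1/\varepsilon$ is the effective dimension of the prior. Exact translation invariance can make the dependence on $1/\varepsilon$ almost quadratically worse. For every small $\varepsilon$ we give a periodic prior for which all translation-invariant encodings need width $\Omega(d\varepsilon^{-2}/\log^3(1/\varepsilon))$, although unrestricted width $O(d/\varepsilon)$ suffices once $d\ge2^{1/\varepsilon}$.

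Wrapped Gaussian and Laplace priors of period 1 and bandwidth $\sigma\le1$ escape this loss. For them, ordinary rotations preceded by a nonlinear map are optimal up to a constant once $d\ge\Lambda\log(1/(\sigma\varepsilon))$.

## 1 Introduction

Rotary Position Embedding (RoPE) [2] has two properties that its extensions try to keep [3]. Queries and keys are processed separately, and the resulting logit depends on positions only through their difference. Chen et al. [1] recently used such rotations to impose a chosen prior on attention. They sample frequencies from the spectrum of a positive-definite function $f$ and obtain an unbiased estimate of $q^\top k\,f(s-t)$. With periodic $f$, this gives ClockRoPE, a model of daily and weekly routines.

Their guarantee concerns a query and a key fixed before the frequencies are drawn. A trained model, however, produces its queries and keys afterwards. This calls for a uniform guarantee, which in general requires a wider head. One can tensor each query and key with Fourier features [3], and random features then give width $O(d/\varepsilon^2)$ up to a logarithmic factor [6]. For sharply peaked priors, a Welch-type bound shows that no encoding linear in queries and keys can improve the exponent 2.

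We show that nonlinear encodings improve the exponent to 1 when $d$ is large. Whether they can do so while keeping exact translation invariance depends on the prior. All priors below are periodic. Our contributions are:

- **Optimal unrestricted width.** For every prior and $d\ge d_0(f,\varepsilon)$, the least width is $\Theta(d\Lambda_f(\varepsilon))$, where $\Lambda_f(\varepsilon)\le 1/\varepsilon$ is defined in (2) (Proposition 3.3). Our $d_0$ can be exponential in the number of harmonics used.
- **A lower bound for all translation-invariant encodings.** For an explicit prior depending on $\varepsilon$, they need width $\Omega(d\varepsilon^{-2}/\log^3(1/\varepsilon))$ for every $d$. No assumption is made on frequencies, norms or content maps. For $d\ge2^{1/\varepsilon}$, this is a nearly quadratic separation in $1/\varepsilon$ from unrestricted encodings (Corollary 3.5). For large $d$ the bound is tight up to the logarithmic factor (Corollary 3.7).
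- **Optimal rotations for routine priors.** For wrapped Gaussian and Laplace priors, RoPE with nonlinear content maps matches the best unrestricted encoding up to a constant. This holds as soon as $d\ge\Lambda_f(\varepsilon)\log(1/(\sigma\varepsilon))$ (Proposition 3.9).

**Table 1.** Least width for small $\varepsilon$, with $d$ sufficiently large in terms of the prior and $\varepsilon$.

| Encodings | Routine priors with $\sigma\le\varepsilon^2$ | Worst periodic prior |
|---|---|---|
| Linear in queries and keys | $\Omega(d/\varepsilon^2)$ | $\Omega(d/\varepsilon^2)$ |
| Translation-invariant, or RoPE after any map | $\Theta(d/\varepsilon)$ | $d/\varepsilon^2$, up to $O(\log^3(1/\varepsilon))$ |
| Unrestricted | $\Theta(d/\varepsilon)$ | $\Theta(d/\varepsilon)$ |

## 2 Related Work

### 2.1 Relative Positional Encoding

STRING [3] describes the translation-invariant encodings that act by matrix multiplication, and shows that they equal RoPE up to a change of basis. Litman and Guo [4] show that a bounded, translation-invariant positional bias computed by a finite inner product is a trigonometric polynomial. Our lower bound starts from a similar structural observation. Its main work is to control arbitrary dependence on content. Nonlinear query projections are studied by Karbevski [5], for a different purpose.

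### 2.2 Fourier Features

Random Fourier features approximate a kernel entrywise at the Monte Carlo rate [6]. The effective dimension is known to govern the number of features needed for spectral approximation and quadrature [7, 8]. Here it governs an entrywise problem with nonlinear content maps. Our sampler for routine priors adapts the hashing used in sparse Fourier transforms [9]. As in random binning [6], its error comes from rare collisions.

### 2.3 Dimension Reduction and Convex Geometry

The least unrestricted width is the approximate rank of the kernel $q^\top k\,f(s-t)$; see [12] for a recent use of approximate rank in retrieval. For arbitrary finite point sets, a factor $\varepsilon^{-2}$ in the dimension is necessary even for nonlinear maps, over essentially the whole nontrivial range of $\varepsilon$ [10, 11]. Our upper bounds avoid this factor by using the product structure of the kernel.

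Several ingredients are classical. Lemma 3.1 is a two-sided Kashin representation [14, 15], a device familiar from work on Grothendieck's theorem [16]. Identity (3) is the fermionic anticommutation relation, and the same exterior maps appear in Koszul flattenings [17]. Lemma A.1 adapts Milman's iteration for constructing $M$-ellipsoids [18, 19].

## 3 Methodology

### 3.1 Motivation

The rotations of [1] keep the width equal to $d$. At any two times $s,t$, some unit query and unit key are rotated onto each other. Their logit is 1, so the uniform error is at least $1-|f(s-t)|$. We therefore let the width grow.

Scale time so that the period is 1. A *prior* is a function
$$f(t)=\sum_{j\in\mathbb Z}\alpha_je^{2\pi ijt},\qquad \alpha_j=\alpha_{-j}\ge0,\qquad\sum_j\alpha_j=1.$$
These are the kernels of [1, Corollary 3.3]. Let $B^d$ be the Euclidean unit ball. An *encoding* of $f$ with *width* $D$ and *error* $\varepsilon$ is a pair of maps $\Phi,\Psi:B^d\times\mathbb R\to\mathbb R^D$ such that
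$$\big|\langle\Phi(q,s),\Psi(k,t)\rangle-q^\top k\,f(s-t)\big|\le\varepsilon\qquad\text{for all }q,k,s,t.\tag{1}$$
We call an encoding

- *relative* if its score $\langle\Phi(q,s),\Psi(k,t)\rangle$ depends only on $q$, $k$ and $s-t$;
- *rotary* if $\Phi(q,s)=R(s)\phi(q)$ and $\Psi(k,t)=R(t)\psi(k)$, where $R(t)$ rotates each coordinate plane at a fixed frequency and $\phi,\psi$ are arbitrary;
- *linear* if $\Phi(\cdot,s)$ and $\Psi(\cdot,t)$ are linear for all $s,t$.

Write $D_{\rm any}\le D_{\rm rel}\le D_{\rm rot}$ for the least widths of unrestricted, relative and rotary encodings. The *effective dimension* of $f$ is
$$\Lambda_f(\varepsilon)=\sum_j\min\{1,\alpha_j/\varepsilon\}\le1/\varepsilon.\tag{2}$$
It is within a factor 2 of $\sum_j\alpha_j/(\alpha_j+\varepsilon)$.

Throughout, $c,C>0$ are absolute constants that may change from line to line, and $g$ is a standard Gaussian vector. We write $w(T)=\mathbb E\sup_{z\in T}\langle g,z\rangle$, and $\|\cdot\|_F$ is the Frobenius norm. We use five published facts.

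- **(F1) $M^*$ bound** [20, Theorem 9.4.2]. If $T\subset\mathbb R^n$ is bounded and $E$ is a uniformly random subspace of codimension $\ell$, then $\mathbb E\operatorname{diam}(T\cap E)\le Cw(T)/\sqrt\ell$.
- **(F2) Krein–Krasnoselskii–Milman** [21, Chapter II]. If $U,W$ are finite-dimensional subspaces of a normed space and $\dim W>\dim U$, then some nonzero $h\in W$ has $\operatorname{dist}(h,U)=\|h\|$.
- **(F3) Sudakov** [20, Section 7.4]. For every $h>0$, a bounded $T\subset\mathbb R^n$ is covered by at most $e^h$ Euclidean balls of radius $Cw(T)/\sqrt h$.

For the last two facts, let $\|\cdot\|$ be a norm on $\mathbb R^n$ within a factor $\Gamma\ge3$ of some Euclidean norm. Let $K$ be its unit ball.

- **(F4) Pisier's $K$-convexity bound** [19, Chapter 2]. If $y:\mathbb R^d\to\mathbb R^n$ is bounded and measurable and $Y=\mathbb E[y(g)g^\top]$, then $\mathbb E\|Yg\|^2\le(C\log\Gamma)^2\,\mathbb E\|y(g)\|^2$.
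- **(F5) The $\ell$-position** [19, Chapter 3]. Let the matrix $v$ maximize $|\det v|$ subject to $\mathbb E\|vg\|^2\le1$. The ellipsoid $vB^n$ is unique, so all linear isometries of the norm preserve it. In coordinates where it is the unit ball, $w(K)\,w(K^\circ)\le Cn\log\Gamma$.

### 3.2 Modulating Attention Logits with Exterior Products

We first show that all queries and keys can be made as small as a typical vector in a given seminorm, without changing their inner products.

**Lemma 3.1 (Two-Sided Kashin Representation).** *Let $n\ge3d$ and $\kappa>0$. Let $\|\cdot\|$ be a seminorm on $\mathbb R^n$ with $\mathbb E\|g\|^2\le\kappa n$. There are maps $a,b:B^d\to\mathbb R^n$ such that, for all $q,k$,*
$$\langle a(q),b(k)\rangle=q^\top k,\qquad\|a(q)\|\,\|b(k)\|\le C_0\kappa,$$
*where $C_0\ge1$ is an absolute constant.*

*Proof.* The norm $N(x)=(\|x\|^2/\kappa+|x|^2)^{1/2}$ satisfies $\mathbb EN(g)\le\sqrt{2n}$. Let $N_*$ be its dual. Choose uniformly random, mutually orthogonal subspaces $E_0,E_1,E_2$ of dimensions $d,\lfloor n/3\rfloor,\lfloor n/3\rfloor$. Apply (F1) to the unit ball of $N_*$, whose Gaussian width is $\mathbb EN(g)$. By Markov's inequality, for some choice of the subspaces,
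$$|z|\le CN_*(z)\qquad\text{for all }z\in E_1^\perp\cup E_2^\perp.$$

Identify $\mathbb R^d$ isometrically with $E_0$. On $(E_1^\perp,N_*)$, the functional $\langle q,\cdot\rangle$ has norm at most $C$. Hahn–Banach gives $a(q)\in q+E_1$ with $N(a(q))\le C$. Likewise there is $b(k)\in k+E_2$ with $N(b(k))\le C$. Orthogonality gives $\langle a(q),b(k)\rangle=q^\top k$, and $\|\cdot\|\le\sqrt\kappa\,N$ gives the bound. ∎

The tensor product $q\otimes u$ reproduces $(q^\top k)(u^\top v)$ exactly, but it multiplies the width by the dimension of $u$. An exterior product is much smaller, and the lemma controls its error.

**Proposition 3.2 (Exterior Product Encoding).** *Let $0<\varepsilon\le1$ and $d\ge\max\{M^3,M^{\varepsilon M}\}$. There are maps $\Phi,\Psi:B^d\times\mathbb R^M\to\mathbb R^D$ with $D\le Cd/\varepsilon$ such that, for all $q,k,u,v$,*
$$\big|\langle\Phi(q,u),\Psi(k,v)\rangle-(q^\top k)(u^\top v)\big|\le\varepsilon|u||v|.$$

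*Proof.* Let $p=\lfloor\varepsilon M/(2C_0)\rfloor$. If $p=0$, then $M<2C_0/\varepsilon$ and the tensor product suffices. So assume $p\ge1$.

Let $\mathbb R^n$ be an orthogonal sum of copies of the exterior power $\bigwedge^p\mathbb R^M$. Since $\binom Mp\le d$, we can arrange $3d\le n\le4d$. Let $u\wedge\cdot$ and the contraction $\iota_u$, which is the adjoint of wedging with $u$, act on each copy. The anticommutation relation reads
$$\langle u\wedge x,\;v\wedge y\rangle=(u^\top v)\langle x,y\rangle-\langle\iota_vx,\iota_uy\rangle.\tag{3}$$

Define $\|x\|=\max_{|v|=1}|\iota_vx|$, and write $\iota_i=\iota_{e_i}$. Then $\|g\|^2$ is the top eigenvalue of the $M\times M$ matrix with entries $\langle\iota_ig,\iota_lg\rangle$. A fraction $p/M$ of the $p$-element subsets contain a given index, so this matrix has mean $(np/M)I$. Each entry has variance at most $2\|\iota_i^\top\iota_l\|_F^2\le2np/M$. Bounding the deviation in Frobenius norm gives
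$$\mathbb E\|g\|^2\le\frac{np}M+M\sqrt{\frac{2np}M}\le\frac{2np}M,$$
because $np/M\ge3M^2$.

Apply Lemma 3.1 with $\kappa=2p/M$, and set
$$\Phi(q,u)=u\wedge a(q),\qquad\Psi(k,v)=v\wedge b(k).$$
By (3), the error is at most $|u||v|\,\|a(q)\|\,\|b(k)\|\le\varepsilon|u||v|$. The width is
$$n\binom M{p+1}\Big/\binom Mp=n\,\frac{M-p}{p+1}\le\frac{8C_0d}{\varepsilon}.\qquad∎$$

Taking $u$ and $v$ to be Fourier features of the two times leads to the optimal width for every prior.

**Proposition 3.3 (Optimal Unrestricted Width).** *Let $f$ be a prior and $0<\varepsilon\le1/2$. Then $D_{\rm any}\ge d\Lambda_f(\varepsilon)/24$ for every $d$. Moreover, $D_{\rm any}\le Cd\Lambda_f(\varepsilon)$ for all $d\ge d_0(f,\varepsilon)$.*

The proof is in Appendix A.1.

### 3.3 A Lower Bound for Translation-Invariant Encodings

By (1), shifting both times changes the score of any encoding by at most $2\varepsilon$. We now show that removing this last variation can be expensive. Consider the prior
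$$f_m(t)=\frac1m\sum_{j=1}^m\cos(2\pi3^jt).$$

**Proposition 3.4 (Lower Bound for Relative Encodings).** *Let $m\ge2$ and $d\ge1$. If a relative encoding of $f_m$ has width at most $md/2$ and error $\varepsilon$, then*
$$\varepsilon\ge\frac{c}{\sqrt m\,\log^{3/2}m}.$$

The proof is in Appendix A.2. It extracts a bilinear part from the nonlinear error and bounds that part in trace norm, with a loss independent of $d$. Translation invariance forces the width to be divided among the frequencies. Each frequency then misses a subspace of the content, and these subspaces yield a test matrix that detects the error.

**Corollary 3.5 (Nearly Quadratic Separation).** *For every sufficiently small $\varepsilon$ there is a prior with*
$$D_{\rm rel}\ge\frac{c\,d}{\varepsilon^2\log^3(1/\varepsilon)}\quad\text{for all }d,\qquad D_{\rm any}\le\frac{Cd}\varepsilon\quad\text{for all }d\ge2^{1/\varepsilon}.$$

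*Proof.* Take $f_m$ with $m=\lfloor c'\varepsilon^{-2}/\log^3(1/\varepsilon)\rfloor$ for a small absolute constant $c'$. Proposition 3.4 gives $D_{\rm rel}>md/2$.

Also $f_m(s-t)=u(s)^\top u(t)$ for unit vectors $u(t)\in\mathbb R^{M}$, where $M=2m$. For small $\varepsilon$, both $M^3$ and $M^{\varepsilon M}$ are at most $2^{1/\varepsilon}$, so Proposition 3.2 applies. ∎

### 3.4 Application to Routine Priors

Let $0<\sigma\le1$, and let $F(x)=e^{-x^2/2}$ or $F(x)=e^{-|x|}$. We call
$$f(t)=\frac1Z\sum_{l\in\mathbb Z}F\Big(\frac{t+l}\sigma\Big),\qquad Z=\sum_{l\in\mathbb Z}F(l/\sigma)\in[1,3],$$
a *routine prior*. In the Gaussian case it differs from the periodic Gaussian of [1] by $O(e^{-1/(8\sigma^2)})$, and it is exactly positive definite.

#### 3.4.1 From Mean Absolute Error to Uniform Error

Lemma 3.1 reduces the design of a rotary encoding to a scalar sampling problem. A *cosine sum* is a finite sum of terms $\lambda\cos(2\pi jt)$ with $\lambda\in\mathbb R$ and $j\in\mathbb Z$. Definition (1) applies to cosine sums without change.

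**Lemma 3.6.** *Let $h$ be a cosine sum, and let $G$ be a random cosine sum with at most $r$ terms. Suppose both have degree at most an integer $J\ge1$. Suppose also that $|G-h|\le L$ always, and that $\mathbb E|G(t)-h(t)|\le\varepsilon$ for every $t$. Then $h$ has a rotary encoding with error $C\varepsilon$ and width at most*
$$Cr\big(d+L\varepsilon^{-1}\log(2J)\big).$$

*Proof.* Let $n=\max\{3d,\lceil L\varepsilon^{-1}\log(7J)\rceil\}$. Draw independent copies $G_1,\dots,G_n$ of $G$, put $e_i=G_i-h$, and define
$$\|x\|^2=\sup_t\sum_{i=1}^n|e_i(t)|\,x_i^2.\tag{4}$$
The sum is a maximum, over choices of signs, of trigonometric polynomials of degree at most $J$. Such polynomials satisfy Bernstein's inequality $\|P'\|_\infty\le2\pi J\|P\|_\infty$. So the supremum is at most twice the maximum over $7J$ equally spaced times.

Let $\theta=1/(4L)$. Since $(1-y)^{-1/2}\le1+y$ on $[0,1/2]$,
$$\mathbb Ee^{\theta|e_i(t)|g_i^2}=\mathbb E\,(1-2\theta|e_i(t)|)^{-1/2}\le e^{2\theta\varepsilon}.$$
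Multiply over $i$, sum over the $7J$ times and apply Jensen's inequality. This gives
$$\mathbb E\|g\|^2\le2\big(2n\varepsilon+4L\log(7J)\big)\le12n\varepsilon.$$
Fix $G_1,\dots,G_n$ for which the expectation over $g$ obeys this bound, and apply Lemma 3.1.

For each term $\lambda\cos(2\pi jt)$ of $G_i$, use one plane of frequency $j$, with query $(\lambda a_i(q),0)$ and key $(b_i(k),0)$. The width is at most $2rn$, and the score is $\sum_ia_i(q)b_i(k)G_i(s-t)$. By Cauchy–Schwarz, the score differs from $q^\top k\,h(s-t)$ by at most $\|a(q)\|\,\|b(k)\|\le12C_0\varepsilon$. ∎

Independent sampling of frequencies, as in [1], now shows that Corollary 3.5 is tight up to its logarithmic factor.

**Corollary 3.7.** *For every prior and $0<\varepsilon\le1/2$, we have $D_{\rm rot}\le Cd/\varepsilon^2$ for all sufficiently large $d$.*

*Proof.* Let $h$ be the truncation of $f$ at a degree $J$ that omits spectral mass at most $\varepsilon$. Draw $r=\lceil\varepsilon^{-2}\rceil$ independent harmonics $j_l$ from $(\alpha_j)$, and put $G(t)=r^{-1}\sum_{l:|j_l|\le J}\cos(2\pi j_lt)$. Then $G(t)$ has mean $h(t)$ and variance at most $\varepsilon^2$. Apply Lemma 3.6 with $L=2$, and rescale $\varepsilon$ by a constant. ∎

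#### 3.4.2 Hashed Frequencies

Lemma 3.6 needs only a small mean absolute error, so it tolerates rare large errors. We exploit this by keeping the harmonics $j$ for which $j\beta+\gamma$ lies near an integer, with $\beta,\gamma$ random. The error then consists of randomly shifted copies of the target. If the target is narrow, these copies usually miss any given time.

**Lemma 3.8.** *Let $h=\sum_bh_b$ be a finite sum of nonzero cosine sums, where $h_b$ has $s_b$ nonzero Fourier coefficients. Put*
$$v_b=s_b\|h_b\|_{L^1[0,1]},\qquad V=\Big(\sum_b\sqrt{v_b}\Big)^2.$$
*For every $\varepsilon>0$ there is a random cosine sum $G$ with at most $8V/\varepsilon$ terms, using only harmonics of the $h_b$, such that $|G-h|\le5V$ and $\mathbb E|G(t)-h(t)|\le2\varepsilon$ for all $t$.*

*Proof.* Put $\varepsilon_b=\varepsilon\sqrt{v_b/V}$, so that $\sum_b\varepsilon_b=\varepsilon$, and put $M_b=\varepsilon_b/\|h_b\|_1$. If $M_b<2$, set $G_b=h_b$.

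Otherwise, let $W$ be the 1-periodization of $M_b\max\{0,1-M_b|x|\}$. Its Fourier coefficients are nonnegative, with $\widehat W(0)=1$ and $\sum_l\widehat W(l)=M_b$. For independent uniform $\beta,\gamma\in[0,1]$, set
$$G_b(t)=\sum_j\widehat h_b(j)\,W(j\beta+\gamma)\cos(2\pi jt)=\operatorname{Re}\sum_l\widehat W(l)\,e^{2\pi il\gamma}\,h_b(t+l\beta).$$
For $l\ne0$, the point $t+l\beta$ is uniform modulo 1. Hence $\mathbb E|G_b(t)-h_b(t)|\le M_b\|h_b\|_1=\varepsilon_b$.

In both cases, $G_b$ has at most $2s_b/M_b$ terms in expectation. The absolute values of its coefficients have expected sum $\sum_j|\widehat h_b(j)|\le v_b$. For $G=\sum_bG_b$, these two expectations are therefore at most $2V/\varepsilon$ and $V$.

Condition on the two quantities being at most $8V/\varepsilon$ and $4V$. This event has probability at least $1/2$, so the mean absolute error is at most $2\varepsilon$. Finally, $|h|\le\sum_bv_b\le V$. ∎

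**Proposition 3.9 (Optimal Rotations for Routine Priors).** *Let $f$ be a routine prior, $0<\varepsilon\le1/2$ and $\Lambda=\Lambda_f(\varepsilon)$. For every $d$,*
$$\frac{d\Lambda}{24}\le D_{\rm any}\le D_{\rm rot}\le C\Lambda\Big(d+\Lambda\log\frac1{\sigma\varepsilon}\Big).$$
*In particular, both widths are $\Theta(d/\varepsilon)$ if $\sigma\le\varepsilon$ and $d\ge\varepsilon^{-1}\log(1/(\sigma\varepsilon))$.*

The proof is in Appendix A.3, and Algorithm 1 summarizes the construction.

> **Algorithm 1: Rotary encoding of a routine prior**
>
> 1. Split $f$ into smooth dyadic frequency bands and discard the highest bands.
> 2. Encode the bands with large Fourier coefficients exactly, using one plane per cosine and content coordinate.
> 3. For the remaining bands, draw hashed cosine sums $G_1,\dots,G_n$ as in Lemma 3.8.
> 4. Form the seminorm (4) and the norm $N$ of Lemma 3.1. Compute $a(q)$ and $b(k)$ by minimizing $N$ over $q+E_1$ and $k+E_2$.
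> 5. Copy coordinate $i$ into one plane for each term of $G_i$, as in Lemma 3.6, and apply RoPE.

#### 3.4.3 Comparison with Linear Encodings

The nonlinear step cannot be dropped, as the standard argument for the Welch bound [13] shows.

**Proposition 3.10.** *Let $f$ be a routine prior with $\sigma\le\varepsilon^2\le1/16$. Every linear encoding of $f$ with error $\varepsilon$ has width $D\ge d/(32\varepsilon^2)$.*

*Proof.* Take $M=\lfloor1/(8\varepsilon^2)\rfloor$ equally spaced times, and let $\mathbf K$ be their Gram matrix under $f$. Its off-diagonal row sums are at most $2\sum_{l\ge1}e^{-8l}<1/2$, so $\mathbf K\succeq I/2$.

The encoding gives an $Md\times Md$ matrix of rank at most $D$. Its $d\times d$ blocks are within $\varepsilon$, in operator norm, of those of $\mathbf K\otimes I_d$. The Eckart–Young theorem gives $(Md-D)/4\le M^2d\varepsilon^2\le Md/8$. Hence $D\ge Md/2\ge d/(32\varepsilon^2)$. ∎

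## 4 Conclusion

For large content dimension, every periodic prior can modulate attention uniformly at width $O(d/\varepsilon)$. RoPE with nonlinear content maps attains the optimal width for routine priors. For other priors, exact translation invariance forces width $d/\varepsilon^2$ up to logarithms, whatever network precedes the rotation.

These results concern representation. The constants are not optimized, and we make no claim about training or empirical gains. It remains open whether the logarithmic factor in Corollary 3.5 can be removed, and whether the separation holds when $d$ is polynomial in $1/\varepsilon$.

## A Proofs

### A.1 Proof of Proposition 3.3

**Upper bound.** Let $n_0=\#\{j:\alpha_j>\varepsilon\}$ and $\tau=\sum_{j:\alpha_j\le\varepsilon}\alpha_j$, so that $\Lambda_f(\varepsilon)=n_0+\tau/\varepsilon$. Encode the $n_0$ large harmonics exactly by a tensor product, at width $dn_0$. If $\tau\le\varepsilon$, discard the rest.

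Otherwise, keep a finite symmetric set of the remaining harmonics that omits mass at most $\varepsilon/2$. Their sum has the form $u(s)^\top u(t)$, with $u(t)$ in a fixed $\mathbb R^M$ and $|u(t)|^2\le\tau$. Apply Proposition 3.2 with parameter $\varepsilon/(2\tau)$. For large $d$, this part has error $\varepsilon/2$ and width at most $Cd\tau/\varepsilon$. Concatenate the two encodings.

**Lower bound.** Fix times $s_1,\dots,s_M$, and let $\mathbf K=[f(s_i-s_l)]$. Suppose $\mathbf K/M$ has $r\ge1$ eigenvalues greater than $\varepsilon$, the least of them being $\lambda$. We claim that every encoding with error $\varepsilon$ has width $D\ge rd$.

Work with bounded functions of $(k,l)\in B^d\times\{1,\dots,M\}$ in the supremum norm. Let $U$ be the span of the functions $(k,l)\mapsto\langle\Phi(q,s_i),\Psi(k,s_l)\rangle$, so that $\dim U\le D$.

Let $W$ consist of the functions $h(k,l)=k^\top z_l$, where the $z_l$ are the rows of an $M\times d$ matrix $z$ with columns in the span of those $r$ eigenvectors. Then $\dim W=rd$ and $\|h\|=\max_l|z_l|$.

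We can write $z=\mathbf Kx$ with $\|x\|_F\le\|z\|_F/(M\lambda)$. Thus
$$h(k,l)=\sum_ix_i^\top k\,f(s_i-s_l),\qquad\sum_i|x_i|\le\sqrt M\,\|x\|_F\le\|h\|/\lambda.$$
Applying (1) to $x_i/|x_i|$ for each nonzero $x_i$ gives $\operatorname{dist}(h,U)\le(\varepsilon/\lambda)\|h\|$. Since $\lambda>\varepsilon$, (F2) proves the claim.

It remains to choose the times. Let $\beta_j=\min\{\alpha_j,2\varepsilon\}$ and $\eta=\sum_j\beta_j$. Then $\eta\ge2\varepsilon$ and $\eta\ge\varepsilon\Lambda_f(\varepsilon)$. Draw $M=\lfloor\eta/(2\varepsilon)\rfloor\ge\eta/(4\varepsilon)$ independent uniform times in $[0,1]$. Let $\mathbf K'\preceq\mathbf K$ be the Gram matrix of $\sum_j\beta_je^{2\pi ijt}$. Then $\mathbf K'/M$ has trace $\eta$, and
$$\mathbb E\|\mathbf K'/M\|_F^2\le\eta^2/M+\sum_j\beta_j^2\le6\varepsilon\eta.$$
Fix times satisfying this bound. The eigenvalues of $\mathbf K'/M$ that exceed $\varepsilon$ sum to at least $\eta-M\varepsilon\ge\eta/2$. By Cauchy–Schwarz, their number is at least
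$$\frac{(\eta/2)^2}{6\varepsilon\eta}\ge\frac{\Lambda_f(\varepsilon)}{24}.$$
The matrix $\mathbf K/M$ has at least as many such eigenvalues. ∎

### A.2 Proof of Proposition 3.4

A direct use of (F4) would lose a factor $\log(md)$. The next lemma removes the dependence on $d$ by passing to subsets of queries and keys. We regard the values of $y$ as linear functionals and measure them in dual norms.

**Lemma A.1.** *Let $\rho$ be an orthogonal representation of a compact group on $\mathbb R^n$, and let $\Omega$ be a finite probability space. Suppose $x,y:\Omega\to\mathbb R^n$ satisfy $|\langle\rho(u)x(q),y(k)\rangle|\le1$ for all $u,q,k$. Let $0<h\le n$.*

*Then there are sets $A,B\subset\Omega$ of measure at least $e^{-h}$, a $\rho$-invariant norm $\|\cdot\|$, and a $\rho$-invariant Euclidean norm $|\cdot|$ such that*
$$\operatorname{diam}_{\|\cdot\|}x(A)\le1,\qquad\operatorname{diam}_{\|\cdot\|_*}y(B)\le5,\qquad|z|\le\|z\|\le\Gamma|z|,\tag{5}$$
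*where $3\le\Gamma\le C(n/h)^3$.*

*Proof.* For $A\subset\Omega$, let $\Delta(A)$ be the set of all $\rho(u)(x(q)-x(q'))$ with $q,q'\in A$. This set is compact, symmetric and invariant. Every difference $y(k)-y(k')$ is at most 4 on it.

Start with $A=B=\Omega$. As unit ball, take the convex hull of $\Delta(\Omega)$ and a sufficiently small Euclidean ball. After rescaling $|\cdot|$, condition (5) holds with some finite $\Gamma\ge3$.

Now suppose (5) holds for some $A,B,\Gamma$, with unit ball $K$. Pass to the invariant Euclidean structure of (F5), and put $h'=h/\log\Gamma$. The sets $x(A)$ and $y(B)$ lie in translates of $K$ and $5K^\circ$. By (F3) and the pigeonhole principle, there are $A'\subset A$ and $B'\subset B$, each of relative measure at least $e^{-h'}$, such that $x(A')$ and $y(B')$ have Euclidean diameters at most
$$r=Cw(K)/\sqrt{h'},\qquad r'=Cw(K^\circ)/\sqrt{h'}.$$

Let $K'$ be the convex hull of $\Delta(A')$ and the Euclidean ball of radius $1/r'$. It is invariant and lies in the ball of radius $\max\{r,1/r'\}$. Differences of $y(B')$ are at most 4 on $K'$. After rescaling $|\cdot|$, condition (5) therefore holds for $A',B',K'$ with constant
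$$\max\{rr',1\}\le C_1(n/h)\log^2\Gamma,$$
where we may take $C_1\ge10$.

Repeat this step, replacing $\Gamma$ by $\sqrt\Gamma$, as long as $C_1(n/h)\log^2\Gamma\le\sqrt\Gamma$. Every step performed has $\Gamma\ge100$ and halves $\log\Gamma$. So the process stops with $\Gamma\ge3$, and the values $h'$ sum to at most $2h/\log100<h$. At the end, $\sqrt\Gamma<C_1(n/h)\log^2\Gamma$, which implies $\Gamma\le C(n/h)^3$. ∎

Now fix a relative encoding of $f_m$ with width $D\le md/2$ and error $\varepsilon$. We may assume $\varepsilon>0$. Restrict queries and keys to $\Omega=\{\pm d^{-1/2}\}^d$ with the uniform measure. Write the score as $S(q,k,s-t)$.

**Step 1: The score comes from a representation.** As $q$ and $s$ vary, the bounded functions $(k,t)\mapsto S(q,k,s-t)$ span a space of dimension at most $D$. Translations in $t$ act on this space by isometries of the supremum norm. They form a bounded group, so they preserve an inner product. Hence
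$$S(q,k,u)=\langle\rho_0(u)x_0(q),y_0(k)\rangle,$$
where $\rho_0$ is a homomorphism from $\mathbb R$ to the orthogonal group of that space. Here $x_0(q)$ is the function with $s=0$, and $y_0(k)$ represents evaluation at $(k,0)$.

The closure of $\{(\rho_0(u),\,u\bmod1):u\in\mathbb R\}$ is a compact abelian group. We keep the letter $u$ for its elements and write $\mathbb E_u$ for the Haar average. The second coordinate is uniform on the circle. The error bound extends to this group by continuity.

Append the exact rotary encoding of $-f_m$, which has width $2md$. We obtain an orthogonal representation $\rho$ of dimension $n\in[2md,3md]$, and maps $x,y$ with
$$e(q,k,u):=S(q,k,u)-q^\top k\,f_m(u)=\langle\rho(u)x(q),y(k)\rangle,\qquad|e|\le\varepsilon.$$
Apply Lemma A.1 to $x$ and $y/\varepsilon$ with $h=10^{-7}d$. It gives $A$, $B$ and $\Gamma\le Cm^3$. From now on, express $x$ and $\rho$ in coordinates orthonormal for the resulting Euclidean norm, and $y$ in the dual coordinates.

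**Step 2: Linearization.** For Gaussian $g\in\mathbb R^d$, let $\omega=\operatorname{sign}(g)/\sqrt d$. Let $\pi_A(g)$ and $\pi_B(g)$ be points of $A$ and $B$ nearest to $\omega$.

Let $\nu$ be the Hamming distance from $\omega$ to $A$. McDiarmid's inequality gives $e^{-h}\le\mathbb P(\nu=0)\le\exp(-2(\mathbb E\nu)^2/d)$. Therefore
$$\mathbb E|\pi_A(g)-\omega|^2=\frac{4\,\mathbb E\nu}d\le\sqrt{8h/d}\le0.03^2,$$
and likewise for $B$.

By Bessel's inequality, $P_A=\mathbb E[\pi_A(g)g^\top]$ and $P_B=\mathbb E[\pi_B(g)g^\top]$ are within $0.03$, in Frobenius norm, of $\mathbb E[\omega g^\top]=\sqrt{2/(\pi d)}\,I$. Thus $P=P_B^\top P_A$ satisfies
$$\Big\|P-\frac2{\pi d}I\Big\|_{\rm tr}\le0.1,\tag{6}$$
where $\|\cdot\|_{\rm tr}$ is the trace norm.

Fix $q_0\in A$ and $k_0\in B$, and define
$$\tilde x(g)=x(\pi_A(g))-x(q_0),\qquad\tilde y(g)=y(\pi_B(g))-y(k_0),$$
$$X=\mathbb E[\tilde x(g)g^\top],\qquad Y=\mathbb E[\tilde y(g)g^\top].$$
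By (5) and Bessel's inequality, $\|X\|_F\le1$ and $\|Y\|_F\le5\varepsilon\Gamma$.

For independent Gaussians $g,g'$, consider the $d\times d$ matrix
$$\mathbf E(u)=\mathbb E\big[e(\pi_A(g),\pi_B(g'),u)\,g'g^\top\big].$$
Constants drop out because $g$ and $g'$ are centered. So
$$\mathbf E(u)=Y^\top\rho(u)X=Y_0^\top\rho_0(u)X_0-f_m(u)P,\tag{7}$$
where $X_0,Y_0$ are formed from $x_0,y_0$ in the same way as $X,Y$.

For every orthogonal $d\times d$ matrix $O$, invariance of $\|\cdot\|$ gives
$$\operatorname{tr}(O^\top\mathbf E(u))=\mathbb E\langle\rho(u)\tilde x(g),YOg\rangle\le\mathbb E\|YOg\|_*=\mathbb E\|Yg\|_*.$$
The dual norm is also within a factor $\Gamma$ of a Euclidean norm, and $\|\tilde y\|_*\le5\varepsilon$. Hence (F4) yields
$$\|\mathbf E(u)\|_{\rm tr}\le C\varepsilon\log\Gamma\qquad\text{for every }u.\tag{8}$$

**Step 3: A test matrix.** The matrix $\Pi_j=2\,\mathbb E_u[\rho_0(u)\cos(2\pi3^ju)]$ is the orthogonal projection onto the part of $\rho_0$ with characters $e^{\pm2\pi i3^ju}$. These parts are mutually orthogonal, so $\sum_{j=1}^m\operatorname{rank}\Pi_j\le D$.

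Let $Q_j$ be the orthogonal projection of $\mathbb R^d$ onto $\ker(Y_0^\top\Pi_jX_0)$. Then $\sum_j\operatorname{tr}Q_j\ge md-D\ge md/2$. Define the symmetric matrix
$$H(u)=\frac1m\sum_{j=1}^mQ_j\cos(2\pi3^ju).$$
The term $Y_0^\top\rho_0X_0$ in (7) contributes nothing to $\mathbb E_u\operatorname{tr}(\mathbf EH)$. With (6), this gives
$$-\mathbb E_u\operatorname{tr}(\mathbf EH)=\frac1{2m^2}\sum_j\operatorname{tr}(PQ_j)\ge\frac1{2m}\Big(\frac1\pi-0.1\Big)\ge\frac1{10m}.\tag{9}$$

**Step 4: The test matrix is mostly small.** By convexity, $e^{\lambda z}\le\cosh\lambda+z\sinh\lambda$ for $|z|\le1$ and real $\lambda$. Every nonempty product of distinct functions $\cos(2\pi3^ju)$ has mean zero. So
$$\mathbb E_ue^{\lambda mf_m(u)}\le\cosh^m\lambda\le e^{m\lambda^2/2}.$$
This gives the classical lacunary bound $\|f_m\|_{L^{2p}}\le C\sqrt{p/m}$ for $p\ge1$. Put $p=\lceil\log_2\Gamma\rceil$ and $\theta=2\|f_m\|_{L^{2p}}$.

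Expand $\mathbb E_uH^{2p}$ as a combination of the products $Q_{j_1}\cdots Q_{j_{2p}}$. Each product has operator norm at most 1. Each coefficient is $m^{-2p}$ times the mean of a product of cosines, so it is nonnegative. The coefficients sum to $\mathbb E_uf_m^{2p}$. Hence
$$\mathbb E_uH^{2p}\preceq(\theta/2)^{2p}I.$$

Split $H=H_\le+H_>$ according to whether the absolute value of an eigenvalue is at most $\theta$. Since $H_>^2\preceq\theta^{2-2p}H^{2p}$, we get $\mathbb E_uH_>^2\preceq4^{-p}\theta^2I$. By (7),
$$\mathbb E_u|\operatorname{tr}(\mathbf EH_>)|\le\|X\|_F\,\big(\mathbb E_u\|YH_>\|_F^2\big)^{1/2}\le2^{-p}\theta\cdot5\varepsilon\Gamma\le5\varepsilon\theta.$$
By (8), $|\operatorname{tr}(\mathbf EH_\le)|\le C\varepsilon\theta\log\Gamma$. Combining these two bounds with (9) and $\Gamma\le Cm^3$, we obtain
$$\frac1{10m}\le C\varepsilon\theta\log\Gamma\le C\varepsilon\,\frac{\log^{3/2}m}{\sqrt m}.\qquad∎$$

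### A.3 Proof of Proposition 3.9

The lower bound is Proposition 3.3. For the upper bound it is enough to achieve error $C\varepsilon$, because $\Lambda_f(\varepsilon/C)\le C\Lambda_f(\varepsilon)$ for $C\ge1$.

**Dyadic bands.** Poisson summation gives $\alpha_j=\sigma\widehat F(\sigma j)/Z$, where
$$\widehat F(\xi)=\sqrt{2\pi}\,e^{-2\pi^2\xi^2}\qquad\text{or}\qquad\widehat F(\xi)=\frac2{1+4\pi^2\xi^2}.$$
Fix a smooth even function $\chi$ equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Put $\chi_0=\chi$, and $\chi_b(\xi)=\chi(2^{-b}\xi)-\chi(2^{1-b}\xi)$ for $b\ge1$. Let $h_b$ have Fourier coefficients $\alpha_j\chi_b(\sigma j)$. Then $f=\sum_{b\ge0}h_b$. The band $h_b$ has degree at most $2^{b+1}/\sigma$ and has $s_b\le5\cdot2^b/\sigma$ nonzero coefficients.

Put $w_b=\widehat F(2^{b-2})$. Both formulas for $\widehat F$ give $w_{b+i}\le C4^{-i}w_b$ for all $b,i\ge0$.

The function $\xi\mapsto(\widehat F\chi_b)(2^b\xi)$ is supported in $[-2,2]$. It and its first two derivatives are bounded by $Cw_b$. This is immediate for $b=0$. For $b\ge1$, the function vanishes on $|\xi|\le1/2$. In the Laplace case we then use $|\widehat F^{(i)}(\xi)|\le C|\xi|^{-2-i}$ for $i\le2$. In the Gaussian case, the polynomial factors in $2^b$ are absorbed by replacing $\widehat F(2^{b-1})$ with $\widehat F(2^{b-2})$.

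The inverse Fourier transform of this function is therefore bounded by $Cw_b/(1+x^2)$. The $L^1$ norm of an inverse transform is unchanged by dilating the frequency variable. Periodizing gives
$$\|h_b\|_1\le C\sigma w_b,\qquad\|h_b\|_\infty\le s_b\|h_b\|_1\le C2^bw_b\le C2^{-b}.\tag{10}$$

**The encoding.** Let $b_0$ be the least $b\ge0$ with $\sigma w_b\le\varepsilon$, and let $b_1=\lceil\log_2(1/\varepsilon)\rceil$. Encode the bands $b<b_0$ exactly. Of the other bands, discard those with $b>b_1$. By (10), this costs error at most $C\varepsilon$.

Apply Lemmas 3.8 and 3.6 to the nonzero bands with $b_0\le b\le b_1$, if there are any. Their degree is at most $C/(\sigma\varepsilon)$. By (10) and the decay of $w_b$, they have $V\le C2^{b_0}w_{b_0}$. This part has error $C\varepsilon$ and width at most
$$C\,\frac V\varepsilon\Big(d+\frac V\varepsilon\log\frac1{\sigma\varepsilon}\Big).$$
It remains to show that $V/\varepsilon\le C\Lambda$ and that the exact part has width at most $Cd\Lambda$.

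If $b_0=0$, there is no exact part, $V\le C$ and $\sigma\le C\varepsilon$. Every $\alpha_j$ is then at most $C\varepsilon$, so $\Lambda\ge c/\varepsilon$. Hence $V/\varepsilon\le C\Lambda$.

If $b_0\ge1$, then $V/\varepsilon\le C2^{b_0}/\sigma$, and the exact part has width at most $Cd\,2^{b_0}/\sigma$. Minimality of $b_0$ gives $\sigma\widehat F(2^{b_0-3})>\varepsilon$. So $\alpha_j>\varepsilon/3$ whenever $|j|\le2^{b_0-3}/\sigma$. There are at least $2^{b_0-3}/\sigma$ such $j$, which gives $\Lambda\ge2^{b_0}/(24\sigma)$, as required.

Finally, if $\sigma\le\varepsilon$, then every $\alpha_j\le3\varepsilon$, so $1/(3\varepsilon)\le\Lambda\le1/\varepsilon$. This proves the last assertion. ∎
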